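# On the choice of penalty and optimal order selection for multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Tang and Bai proposed a penalized silhouette for selecting the number of atoms of a discrete spectral measure. Their consistency theorem requires the penalty parameter $t$ to lie below a bound that depends on the unknown measure. We remove this requirement. If about $\ell_n$ of $n$ observations are treated as extreme, the choice $t_n=1/\ln(n/\ell_n)$ is consistent for every discrete spectral measure, provided that the extreme angles approach the atoms at least at a logarithmic rate. More generally, we determine both ends of the range of consistent penalties, with a sharp constant at the lower end. Some rate condition is unavoidable: no estimator is consistent under regular variation alone, and the penalized silhouette is consistent under every rate condition under which some estimator is. Under any polynomial rate, our choice of $t_n$ attains the optimal exponent of the error probability. We also give a dimension-free finite-sample bound that allows approximate clustering, and we treat random thresholds and unknown margins.

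*Keywords:* clustering, large deviations, max-linear models, multivariate extremes, order selection, silhouettes

*2020 MSC:* Primary 62G32; Secondary 62H30, 60F10

## 1. Introduction

The dependence among the large values of a heavy-tailed random vector is described by its spectral measure, the limit law of the direction of the vector given that its norm is large [21]. In max-linear and sum-linear factor models this measure has finitely many atoms [14]. The atoms can be estimated by clustering the directions of the largest observations, using spherical $k$-means [18], $k$-principal components [15] or spectral clustering [2]. These methods take the number $k$ of atoms, called the order, as an input.

Deng, Tang and Bai [11] gave a consistency theorem for selecting $k$. They subtract from the simplified average silhouette width (ASW), a variant of the index in [22], a penalty governed by a parameter $t$. Their Theorem 1 states that if $0<t<t_0$, then the true order eventually scores higher than any other fixed order. However, $t_0$ depends on $k$, on the smallest weight $p_{\min}$ and on the separation of the atoms. The theorem therefore supplies no value of $t$ that is known to be valid. The choice of $t$, the choice of the threshold, and finite-sample guarantees are listed as open problems in [11, Section 7].

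Other recent work concerns either a different quantity or a smaller model. The information criteria in [7, 8, 19] count groups of coordinates that are extreme together, and one such group may carry several atoms. The estimators of the number of factors in [4, 5, 6] rely on a pure variable assumption, which forces $k$ to be at most the dimension. For a general discrete spectral measure, we know of no result beyond [11].

This paper makes three contributions.

The first and main one is a description of the consistent penalties (Theorems 1 and 2). Let $\eta_n$ be the mean dissimilarity between an extreme direction and its nearest atom. For $t_n\to0$, consistency is governed by the ratio $\eta_n/\{t_n\ln(1/t_n)\}$, and the critical value of this ratio is the separation radius $r_A$ of the atoms. For fixed $t$, we replace $t<t_0$ by a weaker condition that is essentially necessary. In particular, $t_n=1/\ln(n/\ell_n)$ works for all discrete spectral measures under a logarithmic rate condition. The score is maximized over all orders up to the subsample size.

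The second is that no other method needs a weaker kind of assumption (Theorem 3). For any estimator, there is a deterministic penalty sequence that is consistent under every rate condition under which that estimator is. Moreover, no data-driven choice of $t$, and no other procedure, is consistent for all the laws considered in [11].

The third is a quantitative analysis (Theorems 4 and 5). We prove a finite-sample bound that does not involve the dimension and does not require exact clustering. We also show that the error probability is $\exp\{-(p_{\min}+o(1))\lambda_n\}$, where $\lambda_n$ is the expected number of extremes, and that this exponent is optimal. The exponent obtained for fixed $t$ in [11, Proposition 5] is smaller than $2(r_Ap_{\min}/k)^2$.

Minimal penalties and optimal error exponents have been studied for likelihood-based order selection in [16] and [9], respectively. Those results do not apply here, since no likelihood is available.

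Section 2 fixes the setting. Section 3 contains the main theorem and its converses. Section 4 gives the finite-sample and large deviation results. Section 5 treats factor models and unknown margins, and Section 6 concludes. We write $\Rightarrow$ for weak convergence. An order estimator is called consistent if it equals $k$ with probability tending to one.

## 2. Background

### 2.1. Multivariate extremes

Fix $\alpha>0$, $d\ge2$ and two norms $\|\cdot\|_{(r)}$, $\|\cdot\|_{(s)}$ on $\mathbb R^d$. Let $\mathbb S=\{\mathbf x\in[0,\infty)^d:\|\mathbf x\|_{(s)}=1\}$. For a random vector $\mathbf X$ in $[0,\infty)^d$, put $R=\|\mathbf X\|_{(r)}$ and $\Theta=\mathbf X/\|\mathbf X\|_{(s)}$. For $u>0$, let $Q_u$ be the law of $\Theta$ given $R\ge u$.

**Definition 1.** The class $\mathcal M$ consists of the laws of $\mathbf X$ for which, as $u\to\infty$,
$$u^\alpha\Pr(R\ge u)\to c\in(0,\infty),\qquad Q_u\Rightarrow H=\sum_{i=1}^kp_i\delta_{\mathbf a_i},\tag{1}$$
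for some $k\ge1$, distinct points $A=(\mathbf a_1,\dots,\mathbf a_k)$ of $\mathbb S$, and positive weights $p_i$. We put $p_{\min}=\min_ip_i$. The law is *standardized* if $x^\alpha\Pr(X_j>x)\to1$ for every $j$.

Condition (1) is the polar form of multivariate regular variation [21]. The laws considered in [11] are the standardized members of $\mathcal M$. Under (1) we have $x^\alpha\Pr(X_j>x)\to c\int(w_j/\|\mathbf w\|_{(r)})^\alpha H(d\mathbf w)$, so being standardized is a property of $(c,H)$. Our consistency results do not need it.

### 2.2. Spherical clustering and the penalized silhouette

A *dissimilarity* is a continuous symmetric function $D:\mathbb S\times\mathbb S\to[0,1]$ that vanishes exactly on the diagonal. Some results use the condition

**(M)** $\rho:=\sqrt D$ is a metric.

This holds if $D$ is itself a metric. It also holds for the $k$-means and $k$-principal-component dissimilarities on the Euclidean sphere, since
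$$D_{\cos}(\mathbf w,\mathbf w')=1-\mathbf w^\top\mathbf w'=\tfrac12\|\mathbf w-\mathbf w'\|_2^2,\qquad D_{\rm pc}(\mathbf w,\mathbf w')=1-(\mathbf w^\top\mathbf w')^2=\tfrac12\|\mathbf w\mathbf w^\top-\mathbf w'\mathbf w'^\top\|_F^2.$$

For centers $B=(\mathbf b_1,\dots,\mathbf b_m)\in\mathbb S^m$, let $D(\mathbf w,B)$ and $D_2(\mathbf w,B)$ be the smallest and the second smallest of the numbers $D(\mathbf w,\mathbf b_j)$. Put
$$s_B=\min_{i<j}D(\mathbf b_i,\mathbf b_j),\qquad r_B=\min_{\mathbf w\in\mathbb S}D_2(\mathbf w,B).$$
When $m=1$, we set $D_2\equiv1$ and $s_B=r_B=1$. For $m\ge2$, $r_B$ is the largest radius for which the open $D$-balls around the centers are disjoint, so $r_A$ is the constant of the same name in [11]. We have $r_B\le s_B$, and $r_B>0$ if the centers are distinct. Under (M), also $r_B\ge s_B/4$.

**Definition 2.** A *configuration of order $m$* for a probability measure $\mu$ on $\mathbb S$ consists of centers $B\in\mathbb S^m$ and measures $\nu_1,\dots,\nu_m$ with sum $\mu$, such that $D(\mathbf w,\mathbf b_j)=D(\mathbf w,B)$ for $\nu_j$-almost every $\mathbf w$. With $0/0=0$, define
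$$K=\int D(\mathbf w,B)\,\mu(d\mathbf w),\qquad L=\int\frac{D(\mathbf w,B)}{D_2(\mathbf w,B)}\,\mu(d\mathbf w),\qquad G=m\,s_B\min_j\nu_j(\mathbb S).$$
The configuration is an *$m$-clustering* if $B$ minimizes the cost $K$ over $\mathbb S^m$. For $t>0$, its *penalized ASW* is
$$S_t=G^t-L.$$

For an empirical measure, $1-L$ is the simplified ASW and $S_t$ is exactly the criterion of [11]. The definitions give
$$0\le G\le s_B\le1,\qquad K\le L\le 1,\qquad r_BL\le K.\tag{2}$$

### 2.3. Clustering the extremal subsample

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$. Let $\ell_n\to\infty$ with $\ell_n/n\to0$, and put $u_n=(n/\ell_n)^{1/\alpha}$. The extremal subsample is $W_n=(\Theta_i:R_i\ge u_n)$. Denote its size by $N_n$ and its empirical measure by $H_n$.

The variable $N_n$ is binomial with mean $\lambda_n\sim c\ell_n$. Given $N_n$, the points of $W_n$ are independent with law $Q_{u_n}$. By Chebyshev's inequality, $N_n/\lambda_n\to1$ and $H_n\Rightarrow H$ in probability.

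For $1\le m\le N_n$, take any measurable $m$-clustering of $H_n$, and denote the associated quantities by $B_{m,n}$, $K_{m,n}$, $L_{m,n}$, $G_{m,n}$ and $S_t(m)$. The selected order is
$$\hat k_n(t)=\text{the smallest maximizer of }S_t(m)\text{ over }1\le m\le N_n,$$
with $\hat k_n(t)=0$ if $N_n=0$.

We measure the concentration of the extreme directions by the *noise level* and its empirical version,
$$\eta(u)=\int D(\mathbf w,A)\,Q_u(d\mathbf w),\qquad \eta_n=\eta(u_n),\qquad \hat\eta_n=\int D(\mathbf w,A)\,H_n(d\mathbf w).$$
Every law in $\mathcal M$ has $\eta(u)\to0$. A bound on $\eta$ does not restrict how fast the radial tail or the weights converge in (1).

The tuple $A$, padded with arbitrary points, competes in the minimization of the cost. Since also $D\le1$, we have on $\{N_n\ge1\}$
$$K_{m,n}\le\hat\eta_n\quad(m\ge k),\qquad \mathrm E(\hat\eta_n\mid N_n)=\eta_n,\qquad \operatorname{Var}(\hat\eta_n\mid N_n)\le\eta_n/N_n.\tag{3}$$

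Finally, let $V_1,\dots,V_k$ be the partition of $\mathbb S$ that assigns each point to its nearest atom, with ties resolved by the smallest index. Each $\mathbf a_i$ is interior to $V_i$, so $Q_u(V_i)\to p_i$.

## 3. Order selection via a vanishing penalty

### 3.1. The method

Theorem 1 of [11] bounds $\liminf_n\{S_t(k)-S_t(m)\}$ from below, for each fixed $m\ne k$, by
$$\Delta_t=(kp_{\min}r_A)^t-1+r_Ap_{\min}.$$
This is positive for $t<t_0:=\ln(1-r_Ap_{\min})/\ln(kp_{\min}r_A)$. A sequence $t_n\to0$ eventually lies below $t_0$. But the advantage of $k$ over larger orders may then tend to zero as well, and it has to be compared with the noise.

To cover fixed penalties in the same statement, put $g=kp_{\min}s_A$. Let $M(t)$ be the supremum of $S_t$ over all $m$-clusterings of $H$ with $m<k$, and set $M(t)=0$ if $k=1$. Define
$$\Gamma(t)=g^t-M(t).$$
Order one has a nonnegative score, so $M(t)\ge0$. If $m<k$, then one of the $k$ disjoint balls of radius $r_A$ around the atoms contains no center. Hence
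$$L\ge K\ge r_Ap_{\min}\quad\text{for every $m$-clustering of $H$ with }m<k.\tag{4}$$
Since $s_A\ge r_A$, it follows that $\Gamma(t)\ge\Delta_t$.

**Theorem 1.** *Let the law of $\mathbf X$ belong to $\mathcal M$, let $D$ be any dissimilarity, and let $0<t_n\to t\in[0,\infty)$. Put $h_n=t_n\ln(1/t_n)$. Then $\Pr(\hat k_n(t_n)=k)\to1$ in each of the following cases.*

*(i) $t>0$ and $\Gamma(t)>0$. In this case, $\min_{m\ne k}\{S_{t_n}(k)-S_{t_n}(m)\}\ge\Gamma(t)-o_P(1)$.*

*(ii) $t=0$ and $\eta_n=O(t_n)$.*

*(iii) $t=0$, condition (M) holds, and either $\eta_n=o(h_n)$ or*
$$\limsup_n\frac{\eta_n}{h_n}<r_A\quad\text{and}\quad\ell_nh_n\to\infty.$$

*Conversely, suppose that $t>0$, that $\Gamma(t)<0$, and that for each $m<k$ the $m$-clustering of $H$ is unique up to labels. Then $\Pr(\hat k_n(t_n)<k)\to1$.*

Since $\ln(n/\ell_n)=\alpha\ln u_n$, case (ii) gives a rule that involves no unknown quantity.

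**Corollary 1.** *Let $t_n^\circ=1/\ln(n/\ell_n)$. Then $\hat k_n(t_n^\circ)$ is consistent for every law in $\mathcal M$ with $\eta(u)=O(1/\ln u)$, whatever the number, positions and weights of its atoms.*

**Remark 1.** The proof of (i) is deterministic once $H_n\Rightarrow H$. Its conclusion thus holds almost surely whenever this convergence does, which is the input used in [11]. So (i) recovers Theorem 1 of [11], uniformly in $m$ and with $\Gamma(t)$ in place of $\Delta_t$.

The gain can be large. For $D_{\cos}$ and two atoms of equal weight on the axes of $\mathbb R^2$, one has $t_0\approx0.13$. On the other hand $g=1$, so $\Gamma(t)>0$ for all $t>0$.

### 3.2. Consistency of the selected order

#### 3.2.1. Deterministic estimates

As in [11], we treat the orders $m<k$, $m=k$ and $m>k$ separately. The first lemma uses the compactness argument familiar from the consistency theory of $k$-means [18, 20].

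**Lemma 1.** *Let $\mu_n\Rightarrow H$ be deterministic probability measures. Let $B_{m,n}$, $L_{m,n}$, $G_{m,n}$ refer to arbitrary $m$-clusterings of $\mu_n$.*

*(a) Fix $m$. Every subsequence has a further subsequence along which the centers and $G_{m,n}$ converge to those of an $m$-clustering of $H$. If $m\le k$, the same is true of $L_{m,n}$.*

*(b) After relabeling, $B_{k,n}\to A$. Moreover, $r_{B_{k,n}}\to r_A$, $G_{k,n}\to g$ and $L_{k,n}\to0$.*

*(c) $\sup_{m>k}G_{m,n}\to0$.*

**Proof.** (a) By compactness, pass to a subsequence along which $\mathbf b_{j,n}\to\mathbf b_j$ and $\nu_{j,n}\Rightarrow\nu_j$ for each $j$. Then $\sum_j\nu_j=H$, and $D(\cdot,\mathbf b_{j,n})\to D(\cdot,\mathbf b_j)$ uniformly. We may therefore pass to the limit in
$$\int\{D(\cdot,\mathbf b_{j,n})-D(\cdot,B_{m,n})\}\,d\nu_{j,n}=0,\qquad \int D(\cdot,B_{m,n})\,d\mu_n\le\int D(\cdot,B')\,d\mu_n\quad(B'\in\mathbb S^m).$$
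So the limit is an $m$-clustering of $H$, and $G_{m,n}$ converges to its value of $G$.

If $m\le k$, the limiting centers are distinct. Otherwise some atom is not a center, and moving a repeated center to that atom lowers the cost. Hence $r_B>0$, the ratio $D/D_2$ converges uniformly, and $L_{m,n}$ converges.

(b) Up to labels, the only $k$-clustering of $H$ has centers $A$ and $\nu_i=p_i\delta_{\mathbf a_i}$. Apply (a) and the continuity of $B\mapsto r_B$.

(c) An $m$-clustering of $H$ with $m>k$ has cost zero, so its centers include every atom. Either two centers coincide, or some center is not an atom and receives no mass. In both cases $G=0$. By (a), $G_{m,n}\to0$ for each fixed $m>k$.

Given $\epsilon>0$, cover $\mathbb S$ by $m_0<\infty$ sets of $D$-diameter at most $\epsilon$. If $m>m_0$, two centers lie in the same set, and (2) gives $G_{m,n}\le\epsilon$ for all $n$. ∎

For a probability measure $\mu$, write $\eta_\mu=\int D(\cdot,A)\,d\mu$. Lemma 3 of [11] shows that a clustering with too many centers has a small cluster or two close centers. The next lemma bounds the product of the two quantities linearly in the noise. This is where the logarithmic factor in Theorem 1(iii) comes from.

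**Lemma 2.** *Assume (M) and let $\gamma\ge1$. Every configuration for $\mu$ of order $m>k$ with $K\le\gamma\eta_\mu$ satisfies $G\le32k\gamma\eta_\mu$.*

**Proof.** Each atom is at $\rho$-distance less than $\sqrt{s_B}/2$ from at most one center. So at least $m-k$ indices $j$ satisfy $\rho(\mathbf b_j,A)\ge\sqrt{s_B}/2$. For such $j$ and $\nu_j$-almost every $\mathbf w$,
$$s_B/4\le\{\rho(\mathbf w,A)+\rho(\mathbf w,\mathbf b_j)\}^2\le2D(\mathbf w,A)+2D(\mathbf w,B).$$
Integrating and summing over these $j$ gives
$$(m-k)\,\frac{s_B}{4}\,\min_j\nu_j(\mathbb S)\le2\eta_\mu+2K\le4\gamma\eta_\mu.$$
It remains to note that $m/(m-k)\le k+1\le2k$. ∎

The last lemma gives explicit bounds for the remaining orders. It is used in Section 4.

**Lemma 3.** *Assume (M) and write $s=s_A$. Let $\gamma\ge1$ and $q>0$. Suppose that $\mu(V_i)\ge q$ for all $i$ and that $\gamma\eta_\mu\le qs/256$.*

*(a) Every configuration of order $m<k$ has $L\ge3qs/16$.*

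*(b) Every configuration of order $k$ with $K\le\gamma\eta_\mu$ has $G\ge kqs/2$ and $L\le8\gamma\eta_\mu/s$.*

**Proof.** If $k=1$, then $G=s=1$ and $L=K$, so the claims are immediate. Let $k\ge2$. For $\mathbf w\in V_i$ we have $\rho(\mathbf a_i,B)\le\rho(\mathbf w,A)+\rho(\mathbf w,B)$. Minkowski's inequality on $V_i$ gives
$$\sqrt q\,\rho(\mathbf a_i,B)\le\sqrt{\eta_\mu}+\sqrt K,\qquad i=1,\dots,k.\tag{5}$$

(a) Some atom has $\rho(\mathbf a_i,B)\ge\sqrt s/2$. By (5), $\sqrt K\ge(\frac12-\frac1{16})\sqrt{qs}$. Hence $L\ge K\ge49qs/256>3qs/16$.

(b) By (5), $\rho(\mathbf a_i,B)\le\sqrt s/8$ for every $i$. No center is this close to two atoms, so after relabeling $\rho(\mathbf a_i,\mathbf b_i)\le\sqrt s/8$. It follows that $s_B\ge9s/16$ and $r_B\ge9s/64\ge s/8$. The bound on $L$ now follows from (2).

If $\rho(\mathbf w,\mathbf a_i)<3\sqrt s/8$, then $\rho(\mathbf w,\mathbf b_i)<\sqrt s/2<\rho(\mathbf w,\mathbf b_j)$ for all $j\ne i$. By Markov's inequality,
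$$\nu_i(\mathbb S)\ge\mu(V_i)-\mu\{D(\cdot,A)\ge9s/64\}\ge q-\frac{64\eta_\mu}{9s}\ge\frac{35}{36}\,q.$$
Therefore $G\ge\frac{35}{64}kqs$. ∎

#### 3.2.2. Proof of Theorem 1

Put $\bar G_n=\max_{k<m\le N_n}G_{m,n}$, with $\max\emptyset=0$. Every subsequence has a further subsequence along which $H_n\Rightarrow H$ almost surely. Lemma 1 and (4) thus give
$$G_{k,n}\to g,\qquad L_{k,n}\to0,\qquad r_{B_{k,n}}\to r_A,\qquad \bar G_n\to0\qquad\text{in probability},\tag{6}$$
and
$$S_{t_n}(m)\le1-r_Ap_{\min}+o_P(1)\qquad(m<k).\tag{7}$$

*The case $t>0$.* By (6), $S_{t_n}(k)\to g^t$ in probability, and all orders $m>k$ score at most $\bar G_n^{t_n}=o_P(1)$. By Lemma 1(a), all orders $m<k$ score at most $M(t)+o_P(1)$. Since $M(t)\ge0$, this proves (i).

Under the assumptions of the converse, Lemma 1(a) gives $\max_{m<k}S_{t_n}(m)\to M(t)>g^t$ in probability. So an order below $k$ is selected with probability tending to one.

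*The case $t=0$.* Now $S_{t_n}(k)\to1$ in probability, and (7) excludes the orders below $k$. For $m>k$, (2) and (3) give
$$S_{t_n}(k)-S_{t_n}(m)\ge G_{k,n}^{t_n}-\bar G_n^{t_n}-\hat\eta_n/r_{B_{k,n}}.\tag{8}$$
We show that the right side is positive with probability tending to one.

In case (ii), fix $\epsilon\in(0,g/2)$. With probability tending to one,
$$\frac{G_{k,n}^{t_n}-\bar G_n^{t_n}}{t_n}\ge\frac{(g/2)^{t_n}-\epsilon^{t_n}}{t_n},$$
and the right side tends to $\ln\{g/(2\epsilon)\}$. As $\epsilon$ is arbitrary, the left side tends to infinity in probability. Markov's inequality gives $\hat\eta_n/t_n=O_P(1)$, and (ii) follows.

In case (iii), let $\beta=\limsup_n\eta_n/h_n$, so that $\beta<r_A\le1$. Then $\hat\eta_n/h_n\le\beta+o_P(1)$. If $\beta=0$, this is Markov's inequality. Otherwise it follows from (3), because the conditional variance of $\hat\eta_n/h_n$ is $O(1/(N_nh_n))$.

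By Lemma 2 with $\gamma=1$, with probability tending to one,
$$\bar G_n^{t_n}\le(32kh_n)^{t_n}=\exp\{-(1+o(1))h_n\}=1-(1+o(1))h_n.$$
Also $G_{k,n}^{t_n}\ge1+t_n\ln G_{k,n}=1-o_P(h_n)$. So the right side of (8) is at least $\{1-\beta/r_A-o_P(1)\}h_n$. ∎

### 3.3. Necessity of the conditions

We first show that the constant $r_A$ in Theorem 1(iii) cannot be increased, for any spectral measure.

**Theorem 2.** *Fix $c$, $H$ and $D$, and let $\beta>r_A$. Let $t_n=\tau(u_n)$, where $\tau$ is positive, regularly varying, and tends to zero at infinity. Suppose that $\ell_nh_n\to\infty$. Then there is a law satisfying (1) with this pair $(c,H)$ for which*
$$\eta_n/h_n\to\beta\qquad\text{and}\qquad\Pr(\hat k_n(t_n)>k)\to1.$$

**Proof.** The set $\{D_2(\cdot,A)<\beta\}$ is open and nonempty, and $\mathbb S$ has no isolated point. So this set contains a point $\mathbf z\notin A$. The function $h=\tau\ln(1/\tau)$ is regularly varying with some index $-\kappa\le0$, and it tends to zero. Put
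$$\theta(v)=\frac{\beta(\alpha+\kappa)}{\alpha D(\mathbf z,A)}\,h(v)$$
for large $v$, and $\theta(v)=0$ otherwise, so that $0\le\theta\le1$.

Let $\Pr(R\ge v)=\min(1,cv^{-\alpha})$. Given $R$, draw $\Theta$ from $(1-\theta(R))H+\theta(R)\delta_{\mathbf z}$, and set $\mathbf X=R\Theta/\|\Theta\|_{(r)}$. Then (1) holds. By Karamata's theorem [3],
$$\eta(u)=D(\mathbf z,A)\,\alpha u^\alpha\int_u^\infty\theta(v)v^{-\alpha-1}\,dv\sim\beta h(u).$$
Since $\ell_nh_n\to\infty$, (3) gives
$$D(\mathbf z,A)H_n(\{\mathbf z\})=\hat\eta_n=(\beta+o_P(1))h_n.$$

With probability tending to one, the support of $H_n$ is $A\cup\{\mathbf z\}$ and $\mathbf z$ is its lightest point. The $(k+1)$-clustering then has $L=0$ and $G=(k+1)s_{A\cup\{\mathbf z\}}H_n(\{\mathbf z\})$. Thus
$$S_{t_n}(k+1)=1-(1+o_P(1))h_n.$$
On the other hand, Lemma 1(b) gives
$$S_{t_n}(k)\le1-H_n(\{\mathbf z\})\frac{D(\mathbf z,B_{k,n})}{D_2(\mathbf z,B_{k,n})}=1-\Big(\frac{\beta}{D_2(\mathbf z,A)}+o_P(1)\Big)h_n.$$
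Hence, with probability tending to one, order $k+1$ scores higher than order $k$. By (7), it also scores higher than all smaller orders. ∎

One may ask whether a data-driven penalty, or a different method, could dispense with conditions on $\eta$. Call $\phi:[0,\infty)\to(0,\infty)$ a *rate* if it is nonincreasing and tends to zero. Let $\mathcal M(\phi)$ be the class of standardized laws in $\mathcal M$ with $\eta(u)=O(\phi(u))$.

**Theorem 3.** *For every sequence of estimators $\tilde k_n=\tilde k_n(\mathbf X_1,\dots,\mathbf X_n)$ there is a rate $\tau$ with the following properties.*

*(a) If $\tilde k_n$ is consistent for every law in $\mathcal M(\phi)$, then $\mathcal M(\phi)\subset\mathcal M(\tau)$.*

*(b) $\tilde k_n$ is inconsistent for some law in $\mathcal M(\tau)$.*

*(c) $\hat k_n(\tau(u_n))$ is consistent for every law in $\mathcal M(\tau)$.*

*In particular, no estimator is consistent for all standardized laws in $\mathcal M$.*

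The proof is a diagonal construction, of the kind used for slow-rate and indiscernibility results in [10, 12, 13].

**Proof.** Part (c) is Theorem 1(ii). It suffices to find a rate $\tau$ such that, for every rate $\phi$,
$$\phi(u)>\tau(u)\text{ for arbitrarily large }u\quad\Longrightarrow\quad\tilde k_n\text{ is inconsistent for some law in }\mathcal M(\phi).\tag{9}$$
Indeed, (a) is then immediate, and (b) follows by taking $\phi=2\tau$.

*Step 1: a family of laws.* Let $\Pr(Y>y)=y^{-\alpha}$ for $y\ge1$. Put $\mathbf 1=(1,\dots,1)^\top$ and $\omega=\|\mathbf 1\|_{(r)}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

For a nonincreasing $\theta:[0,\infty)\to[0,1/2]$ with limit $\theta_\infty$, define a law $P_\theta$ as follows. Given $Y$, let $\mathbf X=Y\mathbf 1$ with probability $\theta(\omega Y)$. Otherwise let $\mathbf X=d^{1/\alpha}Y\mathbf e_J$, with $J$ uniform on $\{1,\dots,d\}$.

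The part of $u^\alpha\Pr(R\ge u)$ coming from the diagonal tends to $\omega^\alpha\theta_\infty$. The part coming from the $j$th axis tends to $(1-\theta_\infty)\|\mathbf e_j\|_{(r)}^\alpha$. Also $x^\alpha\Pr(X_j>x)\to\theta_\infty+(1-\theta_\infty)=1$. Thus $P_\theta$ is a standardized member of $\mathcal M$, and it has the following properties.

- If $\theta_\infty>0$, the order is $d+1$ and $\eta\equiv0$.
- If $\theta_\infty=0$, the order is $d$ and $\eta(u)\le\theta(u)(\omega/u)^\alpha/\Pr(R\ge u)=O(\theta(u))$.
- If $\theta=\theta'$ on $[0,v)$, then samples of size $n$ from $P_\theta$ and $P_{\theta'}$ can be coupled to agree with probability at least $1-n(\omega/v)^\alpha$.

The laws with $\theta_\infty>0$ belong to every class $\mathcal M(\phi)$. If $\tilde k_n$ is inconsistent for one of them, then (9) holds for any $\tau$. Assume from now on that it is consistent for all of them.

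*Step 2: the rate.* Let $f_1,f_2,\dots$ enumerate the zero function and all finite maxima of functions $i^{-1}\mathbb 1_{[0,v)}$ with integers $i\ge2$ and $v\ge1$. For $j\ge1$ and $i\ge2$, the law $P_{f_j\vee(1/i)}$ has order $d+1$. So we can choose $n(j,i)\ge i$ such that
$$P_{f_j\vee(1/i)}\big(\tilde k_{n(j,i)}=d\big)\le1/i.$$
Choose integers $1\le v_2<v_3<\cdots$ with $n(j,i)(\omega/v_i)^\alpha\le1/i$ for all $j\le i$. Define $\tau=1/i$ on $[v_i,v_{i+1})$ and $\tau=1/2$ on $[0,v_2)$.

*Step 3: the counterexample.* Let $\phi$ satisfy the hypothesis of (9). By monotonicity, the set $I=\{i:\phi(v_i)\ge1/i\}$ is infinite.

Start from $\theta_0=0$ and $i_0=1$. Given $\theta_{l-1}=f_{j_l}$, choose $i_l\in I$ with $i_l>\max(i_{l-1},j_l)$, and set
$$\theta_l=\theta_{l-1}\vee i_l^{-1}\mathbb 1_{[0,v_{i_l})}.$$
The function $\theta=\sup_l\theta_l$ is nonincreasing and satisfies $\theta\le\phi$. So $P_\theta$ belongs to $\mathcal M(\phi)$ and has order $d$.

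On $[0,v_{i_l})$ we have $\theta=f_{j_l}\vee(1/i_l)$. With $n_l=n(j_l,i_l)\to\infty$, the coupling gives
$$P_\theta(\tilde k_{n_l}=d)\le2/i_l\to0.$$
This proves (9). ∎

## 4. Finite-sample and large deviation analysis

Throughout this section we assume (M) and write $s=s_A$. Let
$$\mathrm{KL}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad 0<x<1,$$
with the value $\infty$ if $y\in\{0,1\}$. The inequality $\ln z\ge1-1/z$ gives
$$\mathrm{KL}(x\|y)\ge x\ln(x/y)+y-x.\tag{10}$$

### 4.1. A dimension-free bound

Lemma 4 and Theorem 4 do not use (1). They hold for any law of $\mathbf X$, any threshold $u_n>0$ that is exceeded with positive probability, and any $k$ distinct points $A$. Put $\pi_n=\min_iQ_{u_n}(V_i)$ and $\lambda_n=\mathrm EN_n$, and define the event
$$E(q,x)=\{N_n\ge1,\ \min_iH_n(V_i)\ge q,\ \hat\eta_n\le x\}.$$

**Lemma 4.** *Let $0<q<\pi_n$ and $\eta_n<x<1$. Put $z_1=e^{-\mathrm{KL}(q\|\pi_n)}$ and $z_2=e^{-\mathrm{KL}(x\|\eta_n)}$. Then, for $N\ge1$,*
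$$\Pr(E(q,x)^c\mid N_n=N)\le kz_1^N+\min(\eta_n/x,\,z_2^N),$$
*and*
$$\Pr(E(q,x)^c)\le ke^{-\lambda_n(1-z_1)}+e^{-\lambda_n(1-z_2)}.$$

**Proof.** By [17, Theorem 1], the average of $N$ independent $[0,1]$-valued variables with mean $y$ exceeds a level $x>y$ with probability at most $e^{-N\,\mathrm{KL}(x\|y)}$. The same bound holds for falling below a level $x<y$. Apply this to $\hat\eta_n$ and to each $H_n(V_i)$, noting that $\mathrm{KL}(q\|y)$ increases in $y>q$. Markov's inequality gives the term $\eta_n/x$.

For the second claim, the bound $kz_1^N+z_2^N$ also holds for $N=0$, with $0^0=1$. As in [11, Lemma 5], average it over $N_n$ using $\mathrm Ez^{N_n}\le e^{-\lambda_n(1-z)}$. ∎

**Theorem 4.** *Let $0<q<\pi_n$ and $\gamma\ge1$, and suppose that*
$$\frac{50\gamma\eta_n}{s}<t\le\frac{qs}{8\ln\{2/(kqs)\}}.$$
*Compute $\hat k_n(t)$ from arbitrary configurations for $H_n$ of orders $1,\dots,N_n$, which need not minimize the cost. Let $F$ be the event that $K_{m,n}\le\gamma\hat\eta_n$ for all $k\le m\le N_n$. Then, with $x=st/(50\gamma)$ and $N\ge1$,*
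$$\Pr\big(\{\hat k_n(t)\ne k\}\cap F\,\big|\,N_n=N\big)\le ke^{-N\,\mathrm{KL}(q\|\pi_n)}+\min\Big\{\frac{\eta_n}x,\ e^{-N\,\mathrm{KL}(x\|\eta_n)}\Big\}.$$
*For exact clusterings, $F$ always occurs with $\gamma=1$.*

**Proof.** By Lemma 4, it suffices to show that $\hat k_n(t)=k$ on $E(q,x)\cap F$. On this event every $V_i$ contains an observation, so $N_n\ge k$.

Put $y=kqs/2\le1/2$. Then $t\le qs/(8\ln2)$, and so $\gamma\hat\eta_n\le st/50\le qs/256$. Lemmas 2 and 3 give
$$S_t(k)\ge y^t-\frac{4t}{25},\qquad S_t(m)\le1-\frac{3qs}{16}\quad(m<k),\qquad S_t(m)\le(y/4)^t\quad(m>k).$$

We have $y^t\ge1-t\ln(1/y)\ge1-qs/8$ and $4t/25<qs/16$. So order $k$ scores higher than all smaller orders.

We also have $y^t\ge7/8$ and $t\ln4\le1/4$. Using $1-e^{-v}\ge v(1-v/2)$, we obtain
$$y^t-(y/4)^t=y^t(1-4^{-t})\ge(7/8)^2\,t\ln4>t.$$
So order $k$ scores higher than all larger orders. ∎

**Remark 2 (growing order).** Let $k\to\infty$, with $d$ arbitrary, $s$ bounded away from zero, $\pi_n=1/k$, and exact clusterings. Fix $\delta\in(0,1)$. The conditional error probability tends to zero if
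$$N\ge(1+\delta)k\ln k,\qquad kt\to0,\qquad Nt\to\infty,\qquad \eta_n/t\to0.$$
To see this, take $q=\epsilon/k$, with $\epsilon$ so small that $(1+\delta)\{1-\epsilon-\epsilon\ln(1/\epsilon)\}>1$, and apply (10) to both terms of the bound. The choice $t=\sqrt{\ln N}/N$ meets the two middle conditions without knowledge of $k$.

The sample size $k\ln k$ is sharp for this method, including its constant. If $N\le(1-\delta)k\ln k$ and $\eta_n=0$, then by the coupon collector theorem some atom is unobserved with probability tending to one. In that case $G_{k,n}=0$, and $k$ is not selected.

**Remark 3 (polynomial time).** Exact clustering is computationally hard in general, but it is not needed. Both $D_{\cos}$ and $D_{\rm pc}$ are squared Euclidean distances up to a factor. The $k$-means++ seeding of [1] adds data points as centers one at a time. After $k$ steps, its expected cost is at most $8(\ln k+2)$ times the optimal cost.

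A single run of $N_n$ steps, repeating a center once the cost is zero, gives configurations of all orders with nonincreasing costs. Hence $\Pr(F^c)\le8(\ln k+2)/\gamma$. Let $\gamma\to\infty$ slowly in Theorem 4, with $q=p_{\min}/2$. The resulting polynomial-time estimator is then consistent for a law in $\mathcal M$ whenever $t_n\to0$ and $\eta_n=o(t_n)$.

### 4.2. The optimal error exponent

We return to exact clusterings. The probability that $W_n$ contains no point from the cell of a lightest atom is $\exp\{-(p_{\min}+o(1))\lambda_n\}$. The next theorem shows that, on the exponential scale, a false selection is no more likely than this. Its lower bound is a change-of-measure argument in the spirit of Stein's lemma; compare [9].

**Theorem 5.** *Let the law of $\mathbf X$ belong to $\mathcal M$.*

*(a) If $t_n\to0$ and $h_n\ln(1/\eta_n)\to\infty$, then*
$$\lim_n\frac1{\lambda_n}\ln\Pr(\hat k_n(t_n)\ne k)=-p_{\min}.$$

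*(b) Let $k\ge2$. Let $\tilde k_n$ be a function of $W_n$ that is consistent for every law in $\mathcal M$, standardized or not, whose noise level is $O(\eta(u))$. Then*
$$\liminf_n\frac1{\lambda_n}\ln\Pr(\tilde k_n\ne k)\ge-p_{\min}.$$

**Proof.** We begin with (b). Label the atoms so that $p_k=p_{\min}$. Let $\mathbf X'=\mathbf 0$ if $\Theta\in V_k$, and $\mathbf X'=\mathbf X$ otherwise. The law $P'$ of $\mathbf X'$ belongs to $\mathcal M$ and has order $k-1$. Its noise level is at most $\eta(u)/\{1-Q_u(V_k)\}$. Thus $P'(\tilde k_n=k-1)\to1$.

Record an observation as $\Theta$ if $R\ge u_n$, and as a symbol $*$ otherwise. Put
$$y_n=\Pr(R\ge u_n,\ \Theta\in V_k),\qquad y_n'=\Pr(R\ge u_n,\ \Theta\notin V_k).$$
The laws of the records of $\mathbf X$ and $\mathbf X'$ agree on $\mathbb S\setminus V_k$. The second gives no mass to $V_k$. Their masses at $*$ are $1-y_n-y_n'$ and $1-y_n'$, respectively. So the first law dominates $1-y_n/(1-y_n')$ times the second. Taking $n$-fold products,
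$$\Pr(\tilde k_n=k-1)\ge\Big(1-\frac{y_n}{1-y_n'}\Big)^nP'(\tilde k_n=k-1).$$
Since $y_n,y_n'\to0$ and $ny_n\sim p_{\min}\lambda_n$, this proves (b).

For (a), the hypothesis gives $\eta_n\le e^{-1/h_n}=o(h_n)$ for large $n$. If $k\ge2$, Theorem 1(iii) shows that $\hat k_n(t_n)$ is consistent for $P'$, so the lower bound just proved applies to it. If $k=1$, the lower bound follows from $\Pr(N_n=0)=e^{-(1+o(1))\lambda_n}$.

For the upper bound, fix $q\in(0,p_{\min})$ and put $x_n=sh_n/16$. For large $n$, Lemmas 2 and 3 with $\gamma=1$ give, on $E(q,x_n)$,
$$S_{t_n}(k)\ge(kqs/2)^{t_n}-h_n/2=1-(\tfrac12+o(1))h_n,$$
$$S_{t_n}(m)\le(32kx_n)^{t_n}=1-(1+o(1))h_n\quad(m>k),\qquad S_{t_n}(m)\le1-3qs/16\quad(m<k).$$
The $o(1)$ terms are deterministic. Hence, for large $n$, $\hat k_n(t_n)=k$ on $E(q,x_n)$.

Now $\pi_n\to p_{\min}$ and $\eta_n<x_n$ eventually. By (10), $\mathrm{KL}(x_n\|\eta_n)\to\infty$. Lemma 4 yields
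$$\limsup_n\frac1{\lambda_n}\ln\Pr(\hat k_n(t_n)\ne k)\le e^{-\mathrm{KL}(q\|p_{\min})}-1.$$
The right side tends to $-p_{\min}$ as $q\downarrow0$. ∎

The exponential decay also allows the threshold to be chosen from the data.

**Corollary 2.** *Suppose that $\eta(u)=O(u^{-\kappa})$ for some $\kappa>0$, which need not be known. Then*
$$\Pr(\hat k_n(t_n^\circ)\ne k)=\exp\{-(p_{\min}+o(1))\,c\ell_n\}.$$
*The estimator remains consistent if $\ell_n$ is replaced, in both $u_n$ and $t_n^\circ$, by any integer-valued statistic $\hat\ell_n$ such that $\hat\ell_n\to\infty$ and $\hat\ell_n/n\to0$ in probability.*

**Proof.** Here $h_n\ln(1/\eta_n)\ge(\kappa/\alpha+o(1))\ln\ln(n/\ell_n)\to\infty$. So the first claim is Theorem 5(a).

For the second, choose deterministic integers $\ell_n^-\to\infty$ and $\ell_n^+=o(n)$ with $\Pr(\ell_n^-\le\hat\ell_n\le\ell_n^+)\to1$. Let $\epsilon_n(\ell)$ be the error probability when the deterministic value $\ell$ is used. Apply the first claim to the integer $\ell_n\in[\ell_n^-,\ell_n^+]$ that maximizes $\ell^{-1}\ln\epsilon_n(\ell)$. For large $n$, it follows that $\epsilon_n(\ell)\le e^{-cp_{\min}\ell/2}$ throughout this range. The sum of these bounds over $\ell\ge\ell_n^-$ tends to zero. ∎

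## 5. Heavy-tailed factor models and unknown margins

In this section $\mathbb S$ is the Euclidean sphere and $D$ is $D_{\cos}$ or $D_{\rm pc}$. In both cases $D(\mathbf w,\mathbf w')\le\|\mathbf w-\mathbf w'\|_2^2$. We also use the elementary inequality
$$\Big\|\frac{\mathbf x}{\|\mathbf x\|_2}-\frac{\mathbf y}{\|\mathbf y\|_2}\Big\|_2\le\frac{2\|\mathbf x-\mathbf y\|_2}{\|\mathbf x\|_2}.\tag{11}$$

### 5.1. Factor models

Let $\mathbf v_1,\dots,\mathbf v_k\in[0,\infty)^d$ be nonzero and pairwise non-proportional. Let $Z_1,\dots,Z_k$ be i.i.d. and positive, with $\Pr(Z_1>z)\sim z^{-\alpha}$. Let $\boldsymbol\varepsilon\in[0,\infty)^d$ be independent of the $Z_j$, with $\Pr(\|\boldsymbol\varepsilon\|_2>x)=O(x^{-\alpha-\delta})$ for some $\delta>0$. The case $\boldsymbol\varepsilon=\mathbf 0$ is allowed. The sum-linear and max-linear models are
$$\mathbf X=\sum_{j=1}^kZ_j\mathbf v_j+\boldsymbol\varepsilon\qquad\text{and}\qquad\mathbf X=\Big(\bigvee_{j=1}^kZ_j\mathbf v_j\Big)\vee\boldsymbol\varepsilon.$$
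Both satisfy (1), with $\mathbf a_j=\mathbf v_j/\|\mathbf v_j\|_2$ and $p_j$ proportional to $\|\mathbf v_j\|_{(r)}^\alpha$; see [14] and [11, Section 5.1]. The next result needs no second-order condition on the factors, and it allows $k>d$.

**Proposition 1.** *In both models, $\eta(u)=O(u^{-\kappa})$ for every $0<\kappa<\min(\alpha,\delta,2)$. Consequently, Corollary 2 applies.*

**Proof.** Let $C$ denote constants that depend only on the model. Put $\xi_j=\|\boldsymbol\varepsilon\|_2+\sum_{l\ne j}Z_l$. This variable is independent of $Z_j$, and $\mathrm E\xi_j^\kappa<\infty$.

In both models, $\|\mathbf X-Z_j\mathbf v_j\|_2\le C\xi_j$. By (11), on $\{R\ge u\}$ we have, for every $j$,
$$D(\Theta,A)\le\min(1,C\xi_j^2/u^2)\le C(\xi_j/u)^\kappa.$$
Moreover, $R\ge u$ implies that $\|\boldsymbol\varepsilon\|_2\ge u/C$ or that $Z_j\ge u/C$ for some $j$. Hence
$$\eta(u)\Pr(R\ge u)\le\Pr(\|\boldsymbol\varepsilon\|_2\ge u/C)+Cu^{-\kappa}\sum_j\Pr(Z_j\ge u/C)\,\mathrm E\xi_j^\kappa=O(u^{-\alpha-\kappa}).\qquad∎$$

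### 5.2. Standardization by ranks

Suppose that we observe i.i.d. vectors $\mathbf Y_i$ with unknown continuous marginal distribution functions $F_j$. Put $U_{ij}=1-F_j(Y_{ij})$ and $X_{ij}=U_{ij}^{-1/\alpha}$, and assume that the law of $\mathbf X_i$ belongs to $\mathcal M$. In the manner of [18], replace $X_{ij}$ by
$$\tilde X_{ij}=\big(n^{-1}\#\{l:Y_{lj}\ge Y_{ij}\}\big)^{-1/\alpha}.$$

**Proposition 2.** *If $t_n\to0$ and $\eta(u_n/2)+\ell_n^{-1/2}=O(t_n)$, then $\hat k_n(t_n)$ computed from $\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_n$ is consistent. In particular, $t_n=t_n^\circ+\ell_n^{-1/2}$ is a valid choice whenever $\eta(u)=O(1/\ln u)$.*

**Proof.** The proof of Theorem 1(ii) uses only two facts: $H_n\Rightarrow H$ in probability, and $\hat\eta_n=O_P(t_n)$. We verify both for the transformed data.

Let $\mathbb U_j$ be the empirical distribution function of $U_{1j},\dots,U_{nj}$. Almost surely, $\tilde X_{ij}=\mathbb U_j(U_{ij})^{-1/\alpha}$. The process $\mathbb U_j(x)/x$ is a reverse martingale in $x\in(0,1]$ [23]. By Doob's inequality,
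$$\mathrm E\sup_{\sqrt{\ell_n}/n\le x\le1}|\mathbb U_j(x)/x-1|^2\le4\ell_n^{-1/2}.$$

Call an index $i$ regular if $\min_jU_{ij}\ge\sqrt{\ell_n}/n$. The expected number of other indices is at most $d\sqrt{\ell_n}$. Uniformly over regular $i$, we have $\tilde X_{ij}/X_{ij}=1+O_P(\ell_n^{-1/4})$. By the equivalence of norms and (11), again uniformly over regular $i$,
$$\tilde R_i/R_i=1+O_P(\ell_n^{-1/4}),\qquad\|\tilde\Theta_i-\Theta_i\|_2=O_P(\ell_n^{-1/4}).\tag{12}$$

Fix $\epsilon\in(0,1/2)$. With probability tending to one, a regular index that lies in exactly one of the sets $\{i:\tilde R_i\ge u_n\}$ and $\{i:R_i\ge u_n\}$ satisfies $|R_i/u_n-1|\le\epsilon$. By (1), the expected number of indices satisfying this inequality is $(O(\epsilon)+o(1))\ell_n$. So the two sets differ in $o_P(\ell_n)$ elements. Together with (12), this gives the first fact.

For the second, use $D(\tilde\Theta_i,A)\le2D(\Theta_i,A)+2D(\tilde\Theta_i,\Theta_i)$ for regular indices and $D\le1$ for the others. With probability tending to one,
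$$\sum_{i:\tilde R_i\ge u_n}D(\tilde\Theta_i,A)\le2\sum_{i:R_i\ge u_n/2}D(\Theta_i,A)+O_P(\sqrt{\ell_n})=O_P\big(\ell_n\eta(u_n/2)+\sqrt{\ell_n}\big).$$
Divide by the subsample size, which is $(c+o_P(1))\ell_n$. ∎

## 6. Summary and discussion

The penalized silhouette of [11] can be used without prior information on the atoms. The choice $t_n=1/\ln(n/\ell_n)$ is consistent under a logarithmic rate condition. For the factor models of Section 5.1 it attains the optimal error exponent, and it remains consistent for any data-driven intermediate threshold. Theorems 1 and 2 locate both ends of the range of consistent penalties. Theorem 3 shows that every method that is to cover all discrete spectral measures needs some further assumption, and that among rate conditions no method can do better than a vanishing penalty.

Several questions remain. We have not treated the boundary cases $\Gamma(t)=0$ and $\eta_n/h_n\to r_A$. The dependence of Theorem 4 on the separation $s_A$ is not claimed to be optimal. Finally, the asymptotic results are unchanged if $t_n^\circ$ is multiplied by a positive constant. Choosing this constant for moderate sample sizes calls for a numerical study, which we have not carried out.
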